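# Self-calibration from a single scan: Exact order of the minimal error

Claude

*Autonomous unpublished manuscript*

## Abstract

A scanning instrument with a drifting gain records only the product of gain and signal. We determine how well the two can be separated in the benchmark on which Dorn et al. tested their calibration-uncertainty renormalized estimator (CURE). Signal and gain are independent Gaussian fields on a circle with Matérn spectra of smoothness $3/2$. They are scanned once, with $n$ samples of noise level $\sigma$, and a calibrator is observed four times. For fixed spectra and large $N=n/\sigma^2\le n^4$, we prove that every estimator has mean squared error at least $cN^{-1/14}$, even if the calibrator readings are exact. A non-iterative estimator using $O(n)$ operations attains this order. It does so up to a fourfold global symmetry without the calibrator, and outright if the calibrator noise is at most $N^{-1/28}$. The exponent is set by rare realizations in which the rescaled signal and gain nearly touch at two places and can be exchanged in between.

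## I. Introduction

### A. Motivation

Self-calibration infers a signal and an instrument response from the same data. Enßlin et al. [1] corrected the classical iteration for the uncertainty of the signal. Dorn et al. [2] asked whether further improvement is possible and introduced CURE. On a one-dimensional scanning instrument they found that CURE, the scheme of Ref. [1], and Markov chain sampling perform almost equally well. This comparison does not tell how small the error can become as the data improve.

The benchmark looks degenerate. Each position is visited once, so multiplying the signal by any positive function and dividing the gain by it leaves the scan unchanged. Both fields are equally smooth, so they cannot be separated by scale. The guarantees for blind gain calibration in Refs. [3, 4] rest on repeated measurements or subspace constraints, which are absent here.

We show that the two fields can nevertheless be separated, and we find the order of the minimal mean squared error in the high-precision regime specified in Theorem 1. The bounds match up to constant factors. The lower bound covers every method, including the exact posterior mean. We know of no earlier convergence rate for this model.

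Several ingredients have precedents. That a quadratic variation reveals hidden coordinates is known from Yor's work on quadratic Brownian martingales [5] and from filtering theory [6, 7]. Estimating it from block averages of noisy samples is the method of Refs. [8, 9]. Signs are retrieved from noisy moduli by quadratic optimization in Ref. [10]. Our coupling follows the control-and-reimburse strategy of Kulik and Scheutzow [11]. What is added here is the exchange mechanism, its exact probability scale, and an estimator that reaches this scale.

### B. Structure of the work

Sec. II states the model and the main result. Sec. III proves the lower bound, and Sec. IV constructs the estimator. Sec. V draws consequences for the benchmark and for CURE, and Sec. VI concludes. Two Gaussian estimates are proved in the appendices.

## II. The scanning instrument

### A. Data model & symmetry

Following Ref. [2], let the signal $s$ and the calibration $\gamma$ be independent, centered, stationary Gaussian fields on $\mathbb R/\mathbb Z$. Their Fourier coefficients at $q\in2\pi\mathbb Z$ have the known variances
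$$
P_s(q)=\frac{a_s}{(1+q^2/k_s^2)^2},\qquad P_\gamma(q)=\frac{a_\gamma}{(1+q^2/k_\gamma^2)^2}.
$$
With the gain $g=1+\gamma$, the scan and the calibrator readings are
$$
d_i=g(i/n)\,s(i/n)+\sigma\xi_i\quad(0\le i<n),\qquad d'_l=g(l/4)+\sigma_c\xi'_l\quad(0\le l<4).
$$
All $\xi_i,\xi'_l$ are independent standard Gaussians, independent of the fields. The strength of the calibrator has been divided out. We put $N=n/\sigma^2$.

Let $\alpha=\sqrt{a_\gamma}\,k_\gamma^2$ and $\beta=\sqrt{a_s}\,k_s^2$, and define
$$
X=\frac g\alpha,\quad Y=\frac s\beta,\quad U=\frac{X+Y}{\sqrt2},\quad V=\frac{X-Y}{\sqrt2},\quad \zeta=U+iV .
$$
The spectra of $X$ and $Y$ are $(q^2+k_\gamma^2)^{-2}$ and $(q^2+k_s^2)^{-2}$. The normalized samples $y_i=d_i/(\alpha\beta)$ observe
$$
XY=\tfrac12(U^2-V^2)=\operatorname{Re}\tfrac12\zeta^2
$$
with noise level $\sigma_0=\sigma/(\alpha\beta)$.

The scan is invariant under $(U,V)\mapsto(\pm U,\pm V)$. In particular, $V\mapsto-V$ exchanges the normalized signal and gain. For an estimate $(\hat s,\hat\gamma)$ with coordinates $(\hat U,\hat V)$, we therefore also consider
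$$
L_{\rm sym}=\min_\pm\|\hat U\mp U\|^2+\min_\pm\|\hat V\mp V\|^2 ,
$$
where $\|\cdot\|$ is the $L^2$ norm on the circle.

### B. Main result

**Theorem 1.** *Fix $a_s,a_\gamma,k_s,k_\gamma>0$. There are $c,C,N_0>0$ such that the following holds whenever $N_0\le N\le n^4$.*

*(a) For every $\sigma_c\ge0$, every estimator, and each of the losses $L=\|\hat s-s\|^2$, $\|\hat\gamma-\gamma\|^2$, $L_{\rm sym}$,*
$$
\mathbb P(L\ge c)\ge cN^{-1/14}.
$$

*(b) An estimator computed from the scan alone, in $O(n)$ arithmetic operations, satisfies*
$$
\mathbb E L_{\rm sym}\le CN^{-1/14},\qquad \mathbb E L_{\rm sym}^{1/2}\le CN^{-3/56}.
$$

*(c) If $\sigma_c\le N^{-1/28}$, one further step using the calibrator gives the same two bounds for $\|\hat s-s\|^2+\|\hat\gamma-\gamma\|^2$.*

Ref. [2] takes $\sigma_c=\sigma/4$. With that choice, all three parts apply for large $n$ whenever $n^{-3/2}\le\sigma\le n^{-1/26}$.

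### C. Scales & Gaussian estimates

Throughout, $N$ is large and constants depend only on the spectra. We use blocks of $n_b$ samples and $H$ windows:
$$
n_b=\lceil nN^{-1/4}\rceil,\quad b=\frac{n_b}n,\qquad H=\lceil N^{1/28}\rceil,\quad h=\frac1H,\qquad I_k=[kh,(k+1)h).
$$
Since $N\le n^4$,
$$
1\le Nb^4\le16,\qquad b\asymp h^7,\qquad h^2\asymp N^{-1/14}.\tag{1}
$$

The following heuristic explains these scales. The derivative of $XY$ has quadratic variation density $U^2+V^2$, so perfect data reveal $U^2$ and $V^2$. A window contains $h/b$ resolved blocks and determines $V^2$ to accuracy $\sqrt{b/h}\asymp h^3$. The sign of $V$ can thus be followed through a window unless $|V|\lesssim h^{3/2}$ and $|V'|\lesssim h^{1/2}$. Such a *tangency* occurs somewhere with probability of order $h$. Two are needed to reverse $V$ on an arc, which gives $h^2$.

For $F\in\{U,V\}$ define the jets
$$
J_k^F=\big(h^{-3/2}F(kh),\ h^{-1/2}F'(kh)\big),\qquad k\in\mathbb Z/H\mathbb Z .
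$$

Let $\mathcal P_D$ be the $L^2$ closure of the polynomials of degree at most $D$ in the underlying Gaussian variables. We call a nonnegative random variable *tame* if it is dominated by an element of $\mathcal P_D$ of $L^2$ norm at most $C$. Here $D$ and $C$ must not depend on $n$, $\sigma$, or any window index. All $L^p$ norms with $p<\infty$ are equivalent on $\mathcal P_D$ [12, Ch. 5]. Hence averages, sums and products of a fixed number of terms, and fixed positive powers of tame variables are tame. The letter $\eta$ denotes a tame variable that may depend on indices and change from line to line.

**Lemma 1.** *(i) Let $G\in\mathcal P_1^r$ have covariance $\Sigma>0$. For tame $P,\eta$ and $t>0$,*
$$
\mathbb E\big[P\,\mathbf 1\{|G|\le t\eta\}\big]\le C_r\,t^r(\det\Sigma)^{-1/2}.
$$
*(ii) Let $G$ list at most four distinct jets $J^{F_i}_{k_i}$. Let $\ell_i$ be the distance from $k_ih$ to the nearest earlier listed point of the same field, or $1/2$ if there is none. Then*
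$$
(\det\Sigma)^{-1/2}\le C\prod_i(h/\ell_i)^2.
$$

The proof is in App. A. No independence of $P$, $\eta$, and $G$ is required.

## III. Lower bound

### A. Reference measure

The *state* of a path is $(\zeta,\zeta')\in\mathbb C^2$. The *free process* is the Markov process in which $\zeta'$ is a standard planar Brownian motion. Its transition density $p_t(z,z')$ is Gaussian and strictly positive.

Let $\nu$ be the $\sigma$-finite measure under which the constant modes of $X$ and $Y$ have Lebesgue measure and the other modes are independent centered Gaussians with spectrum $q^{-4}$. It is invariant under translations of the circle and orthogonal maps of $(X,Y)$. Comparison mode by mode shows that the prior has a density with respect to $\nu$ proportional to
$$
\exp\Big(-k_\gamma^2\|X'\|^2-\tfrac12k_\gamma^4\|X-\alpha^{-1}\|^2-k_s^2\|Y'\|^2-\tfrac12k_s^4\|Y\|^2\Big).\tag{2}
$$
The normalization is finite and positive because $\prod_{q\ne0}(1+k^2/q^2)$ converges. In particular, the prior dominates a positive multiple of $\nu$ on each $C^1$-bounded set.

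Up to a constant, $\nu$ is the loop measure of the free process: choose $z$ with weight $p_1(z,z)\,dz$ and run the free bridge from $z$ to $z$. Indeed, for one real coordinate, both descriptions make $X(0)$ Lebesgue distributed and $X'-X'(0)$ a Brownian bridge with integral $-X'(0)$. This integral has variance $1/12$, in agreement with $p_1(z,z)\propto e^{-6X'(0)^2}$.

### B. Loss of the sign at a tangency

Run the free process from $z$ across one window, identified with $[0,h]$. Let $O$ be the vector of noisy samples $y_i$ in this window. Let $Q_z$ be the joint law of $O$ and the *exact* final state. For $0<\delta\le1$ put
$$
\mathcal K=\{2\le U\le3,\ |U'|\le1,\ |V|\le\delta h^{3/2},\ |V'|\le\delta h^{1/2}\}.
$$
Its volume is $|\mathcal K|=8\delta^2h^2$.

**Lemma 2.** *For $z\in\mathcal K$, with $C$ independent of $\delta$,*
$$
d_{\rm TV}(Q_z,Q_{\bar z})\le C(\delta+\sqrt h).
$$

*Proof. Step 1: squaring.* Let $W=\zeta^2/2$, so that the samples observe $\operatorname{Re}W$. We have $dW'=\zeta\,d\zeta'+\zeta'^2dt$. While $\zeta\neq0$, Lévy's characterization shows that $dB=(\zeta/|\zeta|)\,d\zeta'$ is a planar Brownian motion. Hence
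$$
dW'=\rho(W)\,dB+f(W,W')\,dt,\tag{3}
$$
with $\rho=|2W|^{1/2}$ and $f=W'^2/(2W)$.

The initial state lies at distance at least $1/2$ from the boundary of
$$
\mathcal D=\{1<\operatorname{Re}W<6,\ |\operatorname{Im}W|<1,\ |W'|<5\}.
$$
On $\mathcal D$ the inverse map $\zeta=\sqrt{2W}$, $\zeta'=W'/\zeta$ is Lipschitz. Extend $f$ from $\mathcal D$ to a bounded Lipschitz function. Extend $\rho$ by clipping $\operatorname{Re}W$ to $[1,6]$ and $\operatorname{Im}W$ to $[-1,1]$. By Doob's inequality the process leaves $\mathcal D$ before time $h$ with probability $O(h)$. At this cost we may use the extended coefficients in Eq. (3).

The extended $\rho$ is bounded, Lipschitz, and at least $\sqrt2$. It is also a Lipschitz function of $\operatorname{Re}W$ and $(\operatorname{Im}W)^2$. Therefore, for purely imaginary $\varphi$ and any complex $e$,
$$
|\rho(W+\varphi+e)-\rho(W)|\le C\big(|e|+|\varphi|\,|\operatorname{Im}W|+|\varphi|^2\big).\tag{4}
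$$
Initially $|\operatorname{Im}W|\le3\delta h^{3/2}$ and $|\operatorname{Im}W'|\le4\delta h^{1/2}$. Eq. (3) then gives $\mathbb E(\operatorname{Im}W_t)^2\le Ch^3$ for $t\le h$.

*Step 2: feedback.* Put $t_1=h-b$. Let $\varphi$ be the purely imaginary cubic whose state is $-2i(\operatorname{Im}W_0,\operatorname{Im}W'_0)$ at time $0$ and zero at time $t_1$. On $[0,t_1]$,
$$
|\varphi|\le C\delta h^{3/2},\qquad|\varphi''|\le C\delta h^{-1/2}.
$$
Define $\tilde W=W+\varphi+e$, where $e(0)=e'(0)=0$ and
$$
de'=-\Big(\frac{2e'}b+\frac e{b^2}\Big)dt+\Delta\,dB,\qquad\Delta=\rho(W+\varphi+e)-\rho(W).
$$
This Lipschitz equation has a strong solution, and $\tilde W$ starts from the conjugate state. Variation of constants gives
$$
e(t)=\int_0^t(t-u)\exp\Big(-\frac{t-u}b\Big)\Delta_u\,dB_u .
$$
Let $S=\sup_t\mathbb E\Delta_t^2$, which is finite. The Itô isometry yields $\mathbb E|e|^2\le Cb^3S$ and $\mathbb E|e'|^2\le CbS$. By Eq. (4), $S\le C(b^3S+\delta^2h^6)$, and so $S\le C\delta^2h^6$. Thus
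$$
\mathbb E\big[\,|e(t)|^2/b^3+|e'(t)|^2/b\,\big]\le C\delta^2h^6,\qquad t\le t_1.\tag{5}
$$

*Step 3: cost of the feedback.* The process $\tilde W$ solves Eq. (3) with $B$ replaced by $B+\int u\,dt$, where
$$
u=\frac{f(W,W')-f(\tilde W,\tilde W')+\varphi''-2e'/b-e/b^2}{\rho(\tilde W)} .
$$
Eqs. (1) and (5) give
$$
\mathbb E\int_0^{t_1}|u|^2dt\le C\big(h+\delta^2+\delta^2h^7/b\big)\le C(h+\delta^2).
$$
Adding an adapted drift $u$ to a Brownian motion changes its law by at most $\frac12(\mathbb E\int|u|^2)^{1/2}$ in total variation. This Girsanov–Pinsker bound passes to strong solutions of Lipschitz equations [11, Sec. 3 and Thm. A.1]. The law of $\tilde W$ is therefore within $C(\delta+\sqrt h)$ of the solution of Eq. (3) from the conjugate state.

*Step 4: the samples.* Since $\varphi$ is imaginary, the sample means along $W$ and $\tilde W$ differ only by $\operatorname{Re}e$. Two Gaussian vectors with covariance $\sigma_0^2\mathbb 1$ can be coupled to differ with probability at most the distance of their means divided by $\sigma_0$. There are at most $2nh$ samples in $[0,t_1)$. Averaging over the paths, the two sample vectors differ with probability at most
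$$
C\big(Nh\,b^3\delta^2h^6\big)^{1/2}\le C\delta .
$$

*Step 5: the last block.* Except with probability $C(\delta+\sqrt h)$, both states at $t_1$ lie in $\mathcal D$. Map them back to $\zeta$-states. Continue the first path by a free process $\zeta$ and the second by $\zeta+\psi$. Here $\psi$ is the cubic whose state is the difference of the two states at $t_1$ and zero at $h$. The final states then coincide.

With $\theta^2=|e(t_1)|^2/b^3+|e'(t_1)|^2/b$, we have $\int|\psi''|^2\le C\theta^2$ and $|\psi|\le C\min(1,\theta b^{3/2})$. Condition on the past. By the Cameron–Martin formula, $\zeta+\psi$ is within $C\theta$ in total variation of a free process. The means of the at most $2nb$ remaining samples differ by at most $|\psi|(|\zeta|+|\psi|)$. Coupling these samples costs $C(Nb^4)^{1/2}\theta\le C\theta$. Finally $\mathbb E\theta\le Ch^3$ by Eq. (5). Adding the costs proves the lemma. ∎

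### C. Exchange between two tangencies

*Proof of Theorem 1(a).* Consider windows $I_k\subset[0.01,0.05]$ and $I_l\subset[0.20,0.24]$. There are of order $h^{-2}$ such pairs. Removing the two windows leaves two arcs. The inner arc contains $A_{\rm in}=[0.10,0.15]$. The outer arc contains $A_{\rm out}=[0.50,0.55]$ and all calibrator positions. Let $K_{kl}$ be the event that the states at $kh$ and $lh$ both lie in $\mathcal K$.

Let $\omega$ record the paths on the two arcs, all data, and any randomness used by the estimator. Let $\mathcal M$ be the measure of $\omega$ on $K_{kl}$ when the prior is replaced by $\nu$. Denote the states at the four window ends by $z_1,\dots,z_4$. By Sec. III A, these states and the window samples have a measure proportional to
$$
\mathbf 1_{\mathcal K}(z_1)\,dz_1\;Q_{z_1}(dO_k,dz_2)\;p_{\rm in}(z_2,z_3)\;\mathbf 1_{\mathcal K}(z_3)\,dz_3\;Q_{z_3}(dO_l,dz_4)\;p_{\rm out}(z_4,z_1).\tag{6}
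$$
Here $p_{\rm in},p_{\rm out}\le C$ are the transition densities across the arcs. The rest of $\omega$ is generated by two free bridges and the noise outside the windows.

Let $\Theta$ conjugate the inner path, including $z_2$ and $z_3$, and leave the rest of $\omega$ unchanged. Conjugation preserves the free dynamics and $\operatorname{Re}\zeta^2$, and the inner arc contains no calibrator position. Thus $\Theta\mathcal M$ has the same description as $\mathcal M$, with $Q_{z_1},Q_{z_3}$ replaced by $Q_{\bar z_1},Q_{\bar z_3}$. Lemma 2 gives
$$
d_{\rm TV}(\mathcal M,\Theta\mathcal M)\le C(\delta+\sqrt h)\,|\mathcal K|^2 .\tag{7}
$$

Let $\mathcal G$ be the $\Theta$-invariant event that $|\zeta|,|\zeta'|\le R$ on both arcs and $|V|\ge1$ on $A_{\rm in}\cup A_{\rm out}$. For a sufficiently large constant $R$,
$$
\mathcal M(\mathcal G)\ge c_0|\mathcal K|^2,\tag{8}
$$
with $c_0$ independent of $\delta,k,l,N$. To see this, note that a free path from $\mathcal K$ keeps $|\zeta|,|\zeta'|\le5$ across its window with probability $1-O(h)$. For such end states, $p_{\rm in}$ and $p_{\rm out}$ are bounded below. Each bridge is then a uniformly bounded cubic plus a centered Gaussian bridge, which has full support among $C^1$ paths with zero end states. The arcs have length at least $0.15$, and $A_{\rm in},A_{\rm out}$ stay at distance at least $0.05$ from their ends. Rescaling the arcs to unit length therefore gives a uniform positive probability of $\mathcal G$.

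According to the loss under consideration, let $\mathcal E$ be the event that
$$
\int_{A_{\rm in}}(\hat Y-Y)^2,\qquad\int_{A_{\rm in}}(\hat X-X)^2,\qquad\text{or}\qquad\min_\pm\int_{A_{\rm in}\cup A_{\rm out}}(\hat V\mp V)^2
$$
is at least $1/40$. The estimate is the same at $\omega$ and $\Theta\omega$. On $\mathcal G$ the two targets have squared distance at least $1/10$, in the third case even up to sign. Hence $\omega$ or $\Theta\omega$ belongs to $\mathcal E$. Fix $\delta$ small enough. Eqs. (7) and (8) then imply
$$
\mathcal M(\mathcal G\cap\mathcal E)\ge\tfrac14c_0|\mathcal K|^2 .
$$
Requiring also $|\zeta|,|\zeta'|\le5$ inside the two windows removes mass $O(h)|\mathcal K|^2$. The remaining paths are bounded in $C^1$, so Eq. (2) gives, under the true prior,
$$
\mathbb P(K_{kl}\cap\mathcal E)\ge ch^4 .
$$

It remains to control overlaps. Let $Z=\sum_{k,l}\mathbf 1_{K_{kl}}$. The event $\mathcal E$ does not depend on $k,l$, so $\mathbb E[Z\mathbf 1_{\mathcal E}]\ge ch^2$. On $K_{kl}$ the jets $J^V_k,J^V_l$ are bounded. Lemma 1 therefore yields
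$$
\mathbb P(K_{kl}\cap K_{k'l'})\le\frac{Ch^4}{(1+|k-k'|)^2(1+|l-l'|)^2}.
$$
Summation gives $\mathbb EZ^2\le Ch^2$. By the Cauchy–Schwarz inequality,
$$
\mathbb P(\mathcal E)\ge\frac{(\mathbb E[Z\mathbf 1_{\mathcal E}])^2}{\mathbb EZ^2}\ge ch^2\ge cN^{-1/14}.\qquad∎
$$

## IV. An estimator attaining the bound

This section proves parts (b) and (c). We describe the construction for $V$ and write $J_k=J_k^V$. The field $U$ is treated in the same way.

### A. Estimating the squares

For a sample point $x$, let $\bar y(x)$ be the mean of the $n_b$ samples $y_i$ in $[x,x+b)$. Put
$$
\chi(t)=\frac1{n_b}\sum_{i=0}^{n_b-1}\big(b-|t-b-i/n|\big)_+,\qquad
\hat r(x)=\frac{[\bar y(x)-2\bar y(x+b)+\bar y(x+2b)]^2-6\sigma_0^2/n_b}{\|\chi\|^2}.
$$
The statistic $\hat r$ estimates $U^2+V^2$. Let $x_0$ be the first sample point in $I_k$, and let $x_j=x_0+3bj$ for $0\le j<M=\lfloor h/(3b)\rfloor-1$. Define
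$$
\hat v_k=\frac1M\sum_j\Big(\tfrac12\hat r(x_j)-\bar y(x_j)\Big).
$$
For $U$, the term $\bar y$ is added instead of subtracted.

**Lemma 3.** *We have $\big|\hat v_k-h^{-1}\int_{I_k}V^2\big|\le h^3\eta$, and likewise for $U$.*

The proof is in App. B.

### B. Local reconstruction up to sign

For $0\le t\le3$ write
$$
h^{-3/2}V(kh+ht)=J_k\cdot(1,t)+R_k(t).
$$
The spectra imply $\mathbb E|V'(x)-V'(x')|^2\le C|x-x'|$. Hence $\int_0^3R_k'^2$, $\sup|R_k|$, and $|R_k'(1)|$ are tame. In particular,
$$
|J_{k+1}-\mathsf TJ_k|\le\eta,\qquad\mathsf T=\begin{pmatrix}1&1\\0&1\end{pmatrix}.\tag{9}
$$

Let $\mathsf S_k$ be the symmetric $2\times2$ matrix determined by
$$
\int_i^{i+1}(1,t)\,\mathsf S_k\,(1,t)^T\,dt=h^{-3}\hat v_{k+i},\qquad i=0,1,2.
$$
This fixed linear system is invertible, because a nonzero quadratic cannot have three zeros. By Lemma 3,
$$
\|\mathsf S_k-J_kJ_k^T\|_F\le\eta|J_k|+\eta^2 .
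$$
Choose $\hat J_k$ to minimize $\|\mathsf S_k-aa^T\|_F$ over $a\in\mathbb R^2$. It is the leading unit eigenvector multiplied by $\sqrt{(\lambda_{\max})_+}$. Since $\|aa^T-JJ^T\|_F\ge|a-J|\,|a+J|/\sqrt2$,
$$
|\hat J_k-J_k|\,|\hat J_k+J_k|\le2\sqrt2\,(\eta|J_k|+\eta^2).
$$
The larger factor on the left is at least $|J_k|$. Treating $|J_k|\ge\eta$ and $|J_k|<\eta$ separately shows that the smaller factor is at most $C\eta$. Thus there are unknown signs $\tau_k$ with
$$
|\tau_k\hat J_k-J_k|\le\eta.\tag{10}
$$

### C. Synchronizing the signs

Put $\kappa_k=\hat J_{k+1}\cdot\mathsf T\hat J_k$, and choose signs $\epsilon_k$ that maximize $\sum_k\kappa_k\epsilon_k\epsilon_{k+1}$. This is the ground state of an Ising ring. One satisfies all bonds if possible, and otherwise all but a bond of smallest $|\kappa_k|$. Set
$$
\hat V(kh+ht)=h^{3/2}\epsilon_k\hat J_k\cdot(1,t),\qquad0\le t<1.
$$
The whole construction takes $O(n)$ operations. By Eq. (10),
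$$
\sup_{I_k}|\hat V-\epsilon_k\tau_kV|\le h^{3/2}\eta.\tag{11}
$$

*Proof of Theorem 1(b).* Call $k$ a *wall* if $\epsilon_k\tau_k\ne\epsilon_{k+1}\tau_{k+1}$. The number of walls is even. Eqs. (9) and (10) give
$$
\kappa_k\tau_k\tau_{k+1}\ge c|J_k|^2-\eta.\tag{12}
$$
Suppose $k\ne l$ are walls. Reversing all signs between them cannot increase the objective, so
$$
\kappa_k\tau_k\tau_{k+1}+\kappa_l\tau_l\tau_{l+1}\le0.\tag{13}
$$
Consequently $|J_k|+|J_l|\le\eta$. Let $\ell_{kl}$ be the distance between $kh$ and $lh$ on the circle. For every tame $P$, Lemma 1 gives
$$
\mathbb E\big[P\,\mathbf 1\{k,l\text{ are walls}\}\big]\le Ch^4/\ell_{kl}^2.\tag{14}
$$

Cut the circle at $(k+1)h$ for each wall $k$. Let $\pi_V$ be the constant value of $\epsilon\tau$ on a longest resulting arc, or on the whole circle if there are no walls. Every other arc has length at most $1/2$. If it runs from wall $k$ to wall $l$, its length is therefore $\ell=\ell_{kl}$. On this arc,
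$$
V^2\le2V(kh)^2+4\ell\int_{kh}^{kh+2\ell}V'^2\le\ell^2\eta,
$$
because $|V(kh)|\le h^{3/2}\eta$. Together with Eqs. (11) and (14), this gives
$$
\mathbb E\|\hat V-\pi_VV\|^2\le Ch^3+C\sum_{k\ne l}h^4\ell_{kl}\le Ch^2,
$$
$$
\mathbb E\|\hat V-\pi_VV\|\le Ch^{3/2}+C\sum_{k\ne l}h^4\ell_{kl}^{-1/2}\le Ch^{3/2}.
$$
The same bounds hold for $U$ with a sign $\pi_U$. Eq. (1) completes the proof. ∎

### D. Including absolute calibration measurements

Each of the four candidates $(\pm\hat U,\pm\hat V)$ predicts the four readings $d'_l/\alpha$ through $X=(U+V)/\sqrt2$. Select the candidate whose *second largest* absolute residual is smallest.

*Proof of Theorem 1(c).* Call an event *negligible* if $\mathbb E[P\mathbf 1_{\rm event}]\le Ch^2$ for every tame $P$. By Eq. (11), the loss of every candidate is tame. It therefore suffices to show that selecting any signs other than $(\pi_U,\pi_V)$ is negligible.

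By Eq. (14), it is negligible that a field has two walls at distance at least $1/20$. It is also negligible that both fields have walls. Indeed, Eqs. (12) and (13) would then give indices with $|J_k^U|\le\eta$ and $|J_l^V|\le\eta$. Lemma 1 bounds the contribution of each of the $h^{-2}$ pairs by $Ch^4$.

Outside these events, the windows with a wrong sign lie in one arc of length at most $1/10$. They contain at most one calibrator position. At the other three positions, the correct candidate has residuals at most $h\eta$, by Eq. (11) and $\sigma_c\le2h$.

If another candidate is selected, it too has three residuals at most $h\eta$. The two candidates then agree within $2h\eta$ at two positions outside the wrongly signed windows. By Eq. (11), one of the fields $U$, $V$, $X$ has modulus at most $h\eta$ at both positions. These pairs of values form finitely many fixed, nondegenerate Gaussian vectors. Lemma 1(i) with $r=2$ and $t=h$ shows that the event is negligible. ∎

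## V. Consequences for the benchmark

### A. The attainable improvement

Let $\Delta$ denote the mean squared signal error. Ref. [2] scores a method by
$$
\mathcal I=\frac{\Delta_{\rm naive}-\Delta}{\Delta_{\rm naive}-\Delta_{\rm cheat}}.
$$
Here "naive" is the Wiener filter with $\gamma$ set to zero, and "cheat" is the Wiener filter with the true $\gamma$.

**Corollary 1.** *Let $N\to\infty$ with fixed spectra, $N\le n^4$, and $\sigma_c\le N^{-1/28}$. The posterior mean $m^\star$, which maximizes $\mathcal I$, satisfies*
$$
1-\mathcal I\asymp N^{-1/14},\qquad\|m^\star-s\|^2=O_{\mathbb P}(N^{-3/28}).
$$
*In particular, its squared error averaged over any fixed number of realizations, divided by its true mean squared error, tends to zero in probability.*

*Proof.* Extend $\bar y$ to all $x$ by using the preceding sample point. Then $\mathbb E(\bar y-XY)^2\le Cb^2$ (App. B).

If $X$ is known, the estimate $\bar yX/(X^2+t^2)$ of $Y$ has error at most $|\bar y-XY|/(2t)+|Y|t^2/(X^2+t^2)$. The value $X(x)$ has a bounded density and is independent of $Y$, so the mean squared error is at most $C(b^2/t^2+t)$. Taking $t=b^{2/3}$ gives $\Delta_{\rm cheat}\le CN^{-1/6}$.

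When $\gamma=0$, the naive filter is optimal, and its error tends to zero by comparison with block means. The product $gs$ is centered and stationary, with spectrum
$$
P_s+P_s*P_\gamma\le CP_s.\tag{15}
$$
By linearity, the naive filter therefore converges to $gs$ in mean square. Hence $\Delta_{\rm naive}\to\mathbb E\|\gamma s\|^2>0$, and Theorem 1 gives the first claim.

For the estimator $\hat s$ of part (c), Jensen's inequality gives $\mathbb E\|m^\star-\hat s\|\le\mathbb E\|s-\hat s\|$. Thus $\mathbb E\|m^\star-s\|\le CN^{-3/56}$, which gives the remaining claims. ∎

### B. The CURE flow at high precision

In its reference field form, CURE evolves a covariance from pseudo-time $t=0$ to $t=1$ by
$$
\frac{dD_t^{-1}}{dt}=\Lambda^{(2)}+\tfrac12\Lambda^{(4)}[\,\cdot,\cdot,D_t],\tag{16}
$$
starting from the Wiener covariance. We use the vertices of Ref. [2, App. B], held fixed in $t$, in the case without calibrator data. These are the data available to the estimator of Theorem 1(b).

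**Proposition 1.** *In this case, as $N\to\infty$ with fixed spectra and $N\le n^4$, Eq. (16) has no positive definite solution beyond the pseudo-time*
$$
\frac{1+o_{\mathbb P}(1)}{Na_\gamma\left(\int gs\right)^2}.
$$

*Proof.* Let $\Gamma$ be the covariance matrix of $\gamma$ at the sample points, and let $m$ be the vector of naive estimates there. The matrix $\Gamma$ is circulant, with row sums $n\bar\Gamma$ and $\bar\Gamma\to a_\gamma$. On the constant field $1$ the vertices are
$$
\Lambda^{(2)}[1,1]=\frac{\operatorname{tr}\Gamma}{\sigma^2}-\frac{(d-2m)^T\Gamma(d-2m)}{\sigma^4}+2N\bar\Gamma\,\frac{m^T(d-m)}{\sigma^2},
$$
$$
\Lambda^{(4)}[1,1,D]=-\frac4{\sigma^4}\sum_{ij}\Gamma_{ij}(D_{jj}+2D_{ij})\le0\qquad\text{for }D\ge0 .
$$

The first term of $\Lambda^{(2)}[1,1]$ is $O(N)$. The naive filter has discrete Fourier multipliers $w_q\le\min(1,CN/q^4)$ for $|q|\le\pi n$, with $w_0\to1$. By Eq. (15), the nonnegative quantity $m^T(d-m)/\sigma^2$ has mean at most $C\sum_qw_q\le CN^{1/4}$. The third term is therefore $O_{\mathbb P}(N^{5/4})$.

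Keeping only the constant mode of $\Gamma$ bounds the second term above by $-N^2\bar\Gamma(1-2w_0)^2\bar d^{\,2}$. The sample mean $\bar d$ converges in probability to $\int gs$, which is almost surely nonzero. As long as $D_t$ is positive definite, it follows that
$$
0<D_t^{-1}[1,1]\le N+a_s^{-1}-tN^2\Big(a_\gamma\big(\textstyle\int gs\big)^2+o_{\mathbb P}(1)\Big).\qquad∎
$$

### C. Discussion

Proposition 1 describes a failure that a smaller integration step cannot remove. It does not cover the flow with calibrator data, or the variant in Ref. [2] that re-expands the vertices after each step. The lower bound of Theorem 1 covers all of them.

Some condition on $\sigma_c$ is necessary in part (c). Fix $\sigma_c>0$ and reveal the unordered set $\{(\pm U,\pm V)\}$. The scan then adds no information. By Eq. (2) and the symmetry of $\nu$, all four members keep positive posterior probability. The ordinary mean squared error thus has a positive floor, independent of $n$ and $\sigma$. The optimal order for $L_{\rm sym}$ remains $N^{-1/14}$.

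The results are asymptotic and make no numerical claim about the simulations in Ref. [2], which use at most 80 samples. For the spectra used there, $\alpha/\beta\approx0.027$. A tangency then requires $|g|\approx0.027|s|$, so we expect the constant in the lower bound to be small for these parameters.

## VI. Concluding remarks

In the benchmark of Ref. [2], a single sufficiently precise scan separates signal and gain up to four global alternatives. The roughness of their product supplies the missing equation. This equation is quadratic, and its two branches can be confused where they nearly touch.

For fixed spectra and large $N\le n^4$, two such encounters force every estimator to make an error of order one with probability at least of order $N^{-1/14}$. Block averages and an Ising ring attain this order in mean square, up to the global symmetry or with accurate calibrator readings. In this regime, no other method can improve on them by more than a constant factor.

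## Appendix A: Proof of Lemma 1

(i) Write $G=\mathbb EG+\Sigma^{1/2}\theta$ with $\theta$ standard Gaussian. Let $Q\in\mathcal P_D$ dominate the tame variable $P(1+\eta)^{r+1}$, with $\mathbb EQ^2\le C$. The conditional expectation $\mathbb E[Q^2\mid\theta]$ is a nonnegative polynomial in $\theta$ of degree at most $2D$ and of bounded mean. Norms on this finite-dimensional space are equivalent, so it is at most $C(1+|\theta|)^{2D}$.

Consequently, $\mathbb E[Q\mid\theta]$ times the Gaussian density of $\theta$ is bounded. Now use
$$
\mathbf 1\{|G|\le t\eta\}\le(1+\eta)^{r+1}(1+|G|/t)^{-r-1}.
$$
A change of variables bounds the expectation in question by
$$
C(\det\Sigma)^{-1/2}\int_{\mathbb R^r}(1+|x|/t)^{-r-1}dx\le C_r\,t^r(\det\Sigma)^{-1/2}.
$$

(ii) The Cameron–Martin norm of $(U,V)$ is at most a constant times the Sobolev norm of $H^2\times H^2$. Suppose a Cameron–Martin element $\psi$ is annihilated by a collection of linear functionals. The Cauchy–Schwarz inequality shows that any linear functional $\lambda$ has conditional variance at least $\lambda(\psi)^2/\|\psi\|_{\rm CM}^2$ given that collection.

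Fix a smooth function $\phi$ supported in $(-1,1)$ and equal to $1$ near $0$. For $a\in\mathbb R^2$, perturb only the field $F_i$, by
$$
\psi(k_ih+\ell_it)=\ell_i^{3/2}\phi(t)(a_0+a_1t).
$$
This leaves all earlier jets unchanged, and $\|\psi\|_{\rm CM}\le C|a|$. The functional $\lambda=a_0\ell_i^{-3/2}F_i(k_ih)+a_1\ell_i^{-1/2}F_i'(k_ih)$ satisfies $\lambda(\psi)=|a|^2$. Its conditional variance is thus at least $c|a|^2$. Hence the conditional covariance of $J^{F_i}_{k_i}$ has determinant at least $c(\ell_i/h)^4$. The product of these conditional determinants is $\det\Sigma$. ∎

## Appendix B: Proof of Lemma 3

The error belongs to $\mathcal P_4$, so it suffices to bound its $L^2$ norm by $Ch^3$.

Applied to a field $F$, the second difference of block means at $x_j$ equals $\int\chi(t-x_j)F''(t)\,dt$, understood by integration by parts. The kernel is supported in $[0,3b]$, with $0\le\chi\le b$ and $\int\chi=b^2$. Hence $b^3/3\le\|\chi\|^2\le b^3$.

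Let $\tilde X_j,\tilde Y_j,\tilde\xi_j$ be these second differences of $X$, $Y$, and the noise, each divided by $\|\chi\|$. We call them *fast* variables. They are centered Gaussians, and the three families are independent. The $\tilde\xi_j$ are independent, with variance $6\sigma_0^2/(n_b\|\chi\|^2)\le C$ by Eq. (1).

The spectrum $P_X$ satisfies $\sum_q|q^4P_X(q)-1|<\infty$ and $\sum_qq^2P_X(q)<\infty$. All Fourier coefficients of $\chi$ are bounded by $b^2$, and its translates to different $x_j$ have disjoint supports. Parseval's identity therefore gives
$$
\operatorname{Cov}(\tilde X_j,\tilde X_l)=\delta_{jl}+O(b),\qquad\operatorname{Cov}(\tilde X_j,X(x))=O(b^{1/2}),\tag{B1}
$$
uniformly in $x$. The same holds for $Y$.

Write $X_j=X(x_j)$ and $Y_j=Y(x_j)$. We have
$$
XY=X_jY+Y_jX-X_jY_j+(X-X_j)(Y-Y_j),
$$
and the last term is $O(b^2)$ in $L^4$ on $[x_j,x_j+3b]$. It follows that
$$
\hat r(x_j)=X_j^2+Y_j^2+e_j+O_{L^2}(b^{1/2}),
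$$
where
$$
e_j=(X_j\tilde Y_j+Y_j\tilde X_j+\tilde\xi_j)^2-X_j^2\,\mathbb E\tilde Y_j^2-Y_j^2\,\mathbb E\tilde X_j^2-\mathbb E\tilde\xi_j^2 .
$$

Each term of $e_j$ is a monomial in $X_j,Y_j$ times a centered product of two fast variables. Expand $\mathbb Ee_je_l$ for $j\ne l$ by Wick's theorem. The centering removes every pairing of two fast variables with the same index. By Eq. (B1), each of the four fast variables then contributes a factor $O(b^{1/2})$. Thus $\mathbb Ee_je_l=O(b^2)$, while $\mathbb Ee_j^2\le C$. The average of the $e_j$ is $O_{L^2}(M^{-1/2}+b)$.

Next, $XY$ is Lipschitz in mean square and $\sigma_0^2/n_b\le Cb^3$, so $\bar y(x_j)=X_jY_j+O_{L^2}(b)$. Also $\frac12(X_j^2+Y_j^2)-X_jY_j=V(x_j)^2$. The intervals $[x_j,x_j+3b)$ cover $I_k$ up to length $6b$. Hence the average of the $V(x_j)^2$ differs from $h^{-1}\int_{I_k}V^2$ by $O_{L^2}(b/h)$.

The total error is at most $C(\sqrt{b/h}+\sqrt b+b/h)\le Ch^3$ in $L^2$, by Eq. (1). The argument for $U$ is identical. ∎
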